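# Solving Linear Complementarity Problems faster than total enumeration, with applications to quadratic programming and matrix recognition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Linear Complementarity Problem (LCP) of order $n$ can be solved by examining its $2^n$ complementary patterns. It is shown that this bound can be improved by a superpolynomial factor, for arbitrary rational data. A randomized algorithm, whose answer is always correct, finds an exact solution or establishes that none exists in expected time $2^{\,n-\Omega(n^{1/4}/\log^3 n)}\,\mathrm{poly}(L)$, where $L$ is the input length.

The result extends to General Linear Complementarity Problems with at most $n^{2-\gamma}$ additional constraints ($\gamma>0$ fixed) and sufficiently few noncomplementary variables, with a saving that depends on $\gamma$. Applications to nonconvex quadratic programming and to the recognition of P and row sufficient matrices are included.

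**Keywords:** Linear complementarity problems, global optimization, exact exponential algorithms, faces of polytopes.

## 1 Introduction

Given rational matrices $M,N,R,S$ and vectors $q\in\mathbb R^n$, $p\in\mathbb R^m$, the General Linear Complementarity Problem (GLCP) asks for $z\in\mathbb R^n$ and $y\in\mathbb R^l$ satisfying

$$w=q+Mz+Ny\ge0,\qquad p+Rz+Sy\ge0,\qquad z\ge0,\quad y\ge0,\tag{1}$$

$$z^Tw=0.\tag{2}$$

The case $l=m=0$ is the Linear Complementarity Problem (LCP), which is NP-complete [4].

A *pattern* is a choice, for each $i$, of one of the equations $z_i=0$ and $w_i=0$. One linear program decides whether a pattern gives a solution. Hence total enumeration takes time $2^n\mathrm{poly}(L)$ on an input of length $L$. Implicit enumeration [1, 12] can be much faster in practice, but is not known to improve the worst case.

Fernandes, Friedlander, Guedes and Júdice [7] proved that a feasible GLCP with $R=0$ and a row sufficient matrix $M$ is solved by every stationary point of a bound constrained merit function. They then embedded an arbitrary LCP in such a problem, hoping that good starting points would allow NP-hard LCPs to be solved without enumeration. Behind this proposal lies a basic question: can any method be guaranteed to do substantially less work than trying every pattern?

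The answer is affirmative for P-matrices (see [6]). It is also affirmative for zero-one linear programs with a moderate number of constraints [11, 26], where the algorithms exploit the linearity of the constraints in the binary choices. In a general LCP, each component of a basic solution is a ratio of determinants that depends on the whole pattern. The subexponential satisfiability algorithms announced in 2026 (see [15]) do not appear to apply, since we know of no suitable encoding of an LCP with $O(n)$ Boolean variables. To our knowledge, no published algorithm for the general LCP improves on $2^n$ by more than a polynomial factor.

In this paper such an algorithm is given. Let

$$h=\left\lfloor \frac{1}{\log^3 n}\left(\frac{n^2}{n+m}\right)^{1/4}\right\rfloor .\tag{3}$$

We prove that every GLCP with $l\le h$ can be solved exactly in expected time $2^{\,n-\Omega(h)}\mathrm{poly}(L)$. Nothing is assumed about the matrices, and degeneracy is allowed.

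The algorithm enumerates all but $k$ randomly chosen pairs and treats the remaining $2^k$ patterns together, by consulting tables. It must overcome two difficulties.

1. Each subproblem inherits about $n+m$ inequalities, which are too many for a table. Our main structural result says that, on an average subproblem, few sets of these inequalities can be active together. The number of solutions is then a short signed sum of counts, each involving few inequalities.
2. The numbers in a subproblem are too long to index a table. We predict the required signs from a sample and locate every wrong prediction by modular arithmetic.

Several tools come from earlier work. The face count uses McMullen's orientation of a polytope by a linear function [16] and a dimension argument in the spirit of [2, 20, 22]. It was suggested by Kane's bound on the sensitivity of an intersection of halfspaces on the Boolean cube [13]. Inclusion-exclusion over the faces of a polyhedron appears in [18]. Tabulating small subproblems by their sign patterns goes back to Fredman [8], and related savings for algebraic problems in fixed dimension are obtained in [3]. We also use sampling as in [10] and the modular evaluation idea of Kedlaya and Umans [14].

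Logarithms are binary, except for $\ln$, and time is measured on a random access machine. Standard bounds on the sizes of vertices and determinants [21] are used without comment.

Section 2 contains the face count and section 3 the signed sum. The tables are constructed in section 4, and the main theorem is proved in section 5. Applications follow in sections 6 and 7, and the last section discusses the limits of the result.

## 2 Random faces of a complementarity polytope

A *regular system* of order $d$ consists of $K$ rational affine functions on $\mathbb R^d$, called constraints. Of these, $2d$ are arranged in pairs $g_{i0},g_{i1}$, $i=1,\dots,d$. Two conditions are required:

- the set $P=\{x: g(x)\ge0\text{ for every constraint }g\}$ is bounded;
- the constraints that vanish at any point have linearly independent gradients.

So $P$ is either empty or a simple polytope of dimension $d$. A *solution* is a point of $P$ at which one constraint of each pair vanishes.

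Fix integers $1\le t<k\le d$. A *restriction* is a word $\rho\in\{0,1,*\}^d$ with exactly $k$ stars. The constraints $g_{i\rho_i}$ with $\rho_i\ne *$ are called *fixed*. The $2k$ constraints of the starred pairs are called *free*, and all others are *side* constraints.

Let $P_\rho$ be the face of $P$ on which the fixed constraints vanish. Let $\Delta_\rho$ be the family of sets $T$ of at most $t$ side constraints that vanish together at some point of $P_\rho$. To estimate $|\Delta_\rho|$ we need a combinatorial lemma.

**Lemma 1** *Let $\pi^1,\dots,\pi^V\in\{0,1,*\}^d$ have exactly $j$ stars each. For each $a$, let $U_a$ be a set of at most $\alpha$ unstarred positions of $\pi^a$. Suppose that $\pi^b$ differs from $\pi^a$ somewhere in $U_a$ whenever $b>a$. Then, for $0<\theta\le1/2$,*

$$V\le 2^d\exp\!\big(d\theta^2/2+2\theta(\alpha-d/2)\big)\,\theta^{-j-1}.\tag{4}$$

**Proof:** For a word $\pi$ with $j$ stars, put $p_\pi(X)=\prod_{i:\pi_i=*}(X-i)$. For $\sigma\in\{0,1\}$, define $\xi_{i\sigma}(\pi)=p_\pi(i)$ if $\pi_i=\sigma$, and $\xi_{i\sigma}(\pi)=0$ otherwise. Then $\xi_{i\sigma}(\pi)\neq0$ exactly when $\pi_i=\sigma$, and

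$$\xi_{i0}(\pi)+\xi_{i1}(\pi)=p_\pi(i),\qquad i=1,\dots,d.\tag{5}$$

The function $F_a=\prod_{i\in U_a}\xi_{i\pi^a_i}$ is nonzero at $\pi^a$ and vanishes at $\pi^b$ for $b>a$. Hence $F_1,\dots,F_V$ are linearly independent.

Eliminate the $\xi_{i0}$ by (5). Each $F_a$ becomes a combination of products of $\prod_{i\in A}\xi_{i1}$ with a monomial of degree at most $\alpha-|A|$ in the $j$ lower coefficients of $p_\pi$. Therefore

$$V\le\sum_{a=0}^{\alpha}\binom da\binom{\alpha-a+j}{j}.$$

This sum is the coefficient of $X^\alpha$ in $(1+X)^d(1-X)^{-j-1}$. So it is at most $X^{-\alpha}(1+X)^d(1-X)^{-j-1}$ for $0<X<1$. Take $X=e^{-2\theta}$ and use $\cosh\theta\le e^{\theta^2/2}$ and $1-e^{-2\theta}\ge\theta$. $\square$

**Theorem 1** *Consider a regular system with $576k^3\ln K\le d$. For a uniformly random restriction $\rho$,*

$$\mathbb E\,|\Delta_\rho|\le d^3\Lambda_0^{\,t},\qquad\text{where}\quad \Lambda_0=2^{15}\Big(\frac kt\Big)^3\frac Kd\ln K .\tag{6}$$

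**Proof:** We may assume $P\ne\emptyset$. Choose a linear function $c$ with distinct values at the vertices. At a vertex $v$ we can write

$$c(x)-c(v)=\sum_{g(v)=0}\lambda_g\,g(x),$$

with all $\lambda_g\ne0$. Call $g$ *rising* at $v$ if $\lambda_g>0$, and *falling* if $\lambda_g<0$. At every higher vertex, some rising constraint of $v$ is positive. At every lower vertex, some falling constraint of $v$ is positive.

A *marking* of $v$ selects one active constraint from every pair that has one. It is recorded as a word $\pi$, with stars at the other pairs. If there are $j$ stars, then exactly $j$ active constraints are unmarked, and $v$ has at most $2^j$ markings.

Let $u$ be the number of rising unmarked constraints. Let $\alpha$ and $\beta=d-j-\alpha$ be the numbers of rising and falling marked constraints. We call $(j,u,\alpha)$ the *type* of the marking, and denote by $V$ the number of vertices having a marking of this type.

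Choose one such marking for each of these vertices. Group the vertices by their set of rising unmarked constraints, and order each group by increasing $c$. Within a group these constraints always vanish. Hence Lemma 1 applies, with $U_a$ the positions of the rising marked constraints. The same argument applies to the falling constraints in the reverse order. Writing $W(\alpha)$ for the right side of (4), we get

$$V\le\min\left\{\binom Ku W(\alpha),\ \binom K{j-u}W(\beta)\right\}.\tag{7}$$

Now consider a pair $(\rho,T)$ with $T\in\Delta_\rho$. Let $v$ be the highest vertex of the face of $P_\rho$ defined by $T$, and choose a marking $\pi$ of $v$ that extends $\rho$. All active constraints other than the fixed ones and those of $T$ are falling. Thus $j\le k$ and $u\le t$.

Moreover, $T$ consists of unmarked constraints, and $\rho$ is obtained from $\pi$ by starring $k-j$ falling positions. So a given type contributes to $\mathbb E|\Delta_\rho|$ at most

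$$\frac{V\,4^j\binom{\beta}{k-j}}{\binom dk2^{d-k}}.\tag{8}$$

Put $\tau=3\sqrt{dk\ln K}$. Then $\tau\ge3k$, and the hypothesis gives $8k\tau\le d$. There are two cases.

i) $\max(\alpha,\beta)>d/2+\tau$. Then $\min(\alpha,\beta)<d/2-\tau$. Taking $\theta=2\tau/d$ in (7) gives

$$V\le K^k\,2^de^{-2\tau^2/d}K^{k+1}\le2^dK^{-15k}.$$

Hence (8) is at most $8^kK^{-15k}\le1$.

ii) $\alpha,\beta\le d/2+\tau$. Put $\kappa=\min(t,j/2)$, so that $\min(u,j-u)\le\kappa$. We have $\binom Ka\le e^t(K/t)^a$ for every $a$. Taking $\theta=t/\tau$ in (7) gives

$$V\le2^de^{4t}(\tau/t)^{j+1}(K/t)^{\kappa}.$$

Since $k(2\tau+k)\le d-k$, we also have

$$\frac{\binom{\beta}{k-j}}{\binom dk2^{-k}}\le\Big(\frac{d+2\tau}{d-k}\Big)^k\Big(\frac{2k}d\Big)^j\le e\Big(\frac{2k}d\Big)^j.$$

Let $\zeta=8k\tau/(dt)\le1$. Then $\zeta^j\le\zeta^{2\kappa}$, and $\zeta^2K/t=576(k/t)^3(K/d)\ln K\ge1$. So (8) is at most

$$e^{4t+1}\tau\,(\zeta^2K/t)^{\kappa}\le e\tau\Lambda_0^{\,t}.$$

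There are at most $(k+1)^2(d+1)$ types, and $(k+1)^2(d+1)e\tau\le d^3$. This proves (6). $\square$

When $K=O(d)$ and $k/t=O(\log d)$, the number $\Lambda_0$ is $O(\log^4d)$. By Markov's inequality, with $\Lambda=2\Lambda_0$,

$$\Pr\big[\,|\Delta_\rho|\ge\Lambda^t\,\big]\le d^32^{-t}.\tag{9}$$

## 3 Counting the solutions on a face

Fix a restriction with $P_\rho\ne\emptyset$. Identify the affine hull of $P_\rho$ with the hyperplane $x_0=1$ of $\mathbb R^{k+1}$, so that all constraints become linear functions.

Each $s\in\{0,1\}^k$ selects one constraint from every free pair. If the selected constraints vanish at exactly one point of the hyperplane, we call that point the *candidate* $b_s$. By regularity, the solutions in $P_\rho$ correspond to the words $s$ with $b_s\in P_\rho$.

A *query* is a list $Y$ of homogeneous linear inequalities, weak or strict. Its *value* $\#Y$ is the number of words $s$ whose candidate exists and satisfies $Y$.

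**Theorem 2** *Suppose that $|\Delta_\rho|<\Lambda^t$. Then the number of solutions in $P_\rho$ is a signed sum of the values of at most $K^t$ queries, each having at most $t(2k+\Lambda t+1)$ inequalities. For a system of length $L$, these queries and their signs can be computed in time $K^{O(t)}\mathrm{poly}(L)$.*

**Proof:** Compute $\Delta_\rho$ by linear programming. For $T\in\Delta_\rho$, let $C_T$ be the cone generated by the face of $P_\rho$ on which $T$ vanishes, and let $E_T$ be its linear span. Let $\Phi(T)\ge1$ be the number of members of $\Delta_\rho$ that contain $T$.

Suppose $|T|<t$. A side constraint $g\notin T$ is *live* if $T+g:=T\cup\{g\}$ belongs to $\Delta_\rho$. Within $E_T$, the cone $C_T$ is defined by the free and the live constraints. By regularity, these are positive on its relative interior, and no two live constraints are proportional on $E_T$.

Call a live constraint *heavy* if $\Phi(T+g)>\Phi(T)/\Lambda$, and *light* otherwise. Since $\sum_g\Phi(T+g)\le t\Phi(T)$, there are at most $\Lambda t$ heavy constraints.

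Take a point $o$ in the relative interior of $C_T$. For each light $g$, define

$$\Pi_gx=x-\frac{g(x)}{g(o)}\,o .$$

For $x\in E_T$, we have $\Pi_gx\in C_{T+g}$ exactly when $g$ minimizes the ratio $g(x)/g(o)$ among the free and live constraints.

Suppose that $x$ satisfies the free and heavy constraints, and that no two light constraints have the same negative ratio at $x$. Then $x\notin C_T$ exactly when the minimum ratio is negative. In that case the minimum is attained by a unique light constraint. With brackets denoting indicators, this gives

$$[x\in C_T]=1-\sum_{g\text{ light}}[g(x)<0]\,[\Pi_gx\in C_{T+g}].\tag{10}$$

For a linear map $\Pi:\mathbb R^{k+1}\to E_T$ and a query $Y$, let $Z(T,\Pi,Y)$ count the words $s$ such that $b_s$ satisfies $Y$ and $\Pi b_s\in C_T$. Let $Y'$ consist of $Y$ and the inequalities $g\circ\Pi\ge0$ for all free and heavy $g$. If $o$ produces no ties of the above kind at the points $\Pi b_s$, then (10) yields

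$$Z(T,\Pi,Y)=\#Y'-\sum_{g\text{ light}}Z\big(T+g,\ \Pi_g\Pi,\ Y'\cup\{g\circ\Pi<0\}\big).\tag{11}$$

The required number is $Z(\emptyset,I,\emptyset)$, and we expand it recursively by (11). Every set $T$ that is reached satisfies

$$1\le\Phi(T)\le|\Delta_\rho|\Lambda^{-|T|}<\Lambda^{t-|T|}.$$

Hence $|T|<t$ throughout, and there are at most $K^t$ calls. Each level adds at most $2k+\Lambda t+1$ inequalities.

It remains to choose $o$ without inspecting the candidates. Find a basis $v_1,v_2,\dots$ of $E_T$ consisting of vertices of the face, and put $o=\sum_i\varepsilon^iv_i$. This is a relative interior point for every $\varepsilon>0$.

A tie between $g$ and $g'$ at $x$ means

$$g(x)g'(o)-g'(x)g(o)=0.$$

When $g(x)<0$, the left side is a nonzero polynomial in $\varepsilon$, since $g$ and $g'$ are not proportional on $E_T$. Suppose the entries of $\Pi$, the constraints and the $v_i$ have length at most $B$. By Cauchy's root bound, $\varepsilon=2^{-BK^{C_0}}$ avoids all these ties, for a suitable absolute constant $C_0$. Lengths therefore grow by a factor $K^{O(1)}$ at each level, which gives the stated time. $\square$

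## 4 Signs of many determinants

By Cramer's rule, the value of a query depends only on the signs of certain determinants. Many queries have to be answered, and we now show that they can share most of the work.

Let $f_1,\dots,f_\nu$ be determinants of order at most $k+2$, whose entries are $0$, $1$ or variables among $X_1,\dots,X_D$. An *input* is an integer vector $X$ with entries of at most $B$ bits. Assume $2\le\nu\le8^k$ and $D,B\le2^k$.

**Theorem 3** *There is a randomized procedure that returns, for each input $X$, a pointer to a stored sign vector and a list of indices. The list always contains every position at which the stored vector differs from the sign vector of $(f_1(X),\dots,f_\nu(X))$. At most $2^{O(Dk)}$ vectors are stored, and the expected time for $Q$ inputs is*

$$2^{O(Dk)}+Q\sqrt\nu\,(DBk)^{O(1)}.\tag{12}$$

**Proof:** We have $|f_i(X)|<2^{B'}$, where $B'=(k+2)(B+k+2)$. The *class* of an integer consists of its sign and its bit length.

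The vector of classes of the $f_i(X)$ is determined by the signs of the polynomials $f_i$ and $f_i\pm2^a$, $0\le a\le B'$. A family of $\nu'$ polynomials of degree at most $\delta$ in $D$ variables has at most $(O(\nu'\delta))^D$ sign vectors [19, 24]. Hence the number of class vectors is at most an explicit bound $H=2^{O(Dk)}$.

Draw $\lceil\sqrt\nu\ln(H^2\nu)\rceil$ independent uniform indices, once for all inputs. By a union bound, the following holds with probability at least $1-1/\nu$:

$$\text{class vectors that agree on the sample differ in at most }\sqrt\nu\text{ positions.}\tag{13}$$

For an input $X$, compute the classes on the sample. If this outcome is new, compute and store the whole class vector, and return its signs with an empty list. This happens at most $H$ times. Otherwise retrieve the class vector $\omega$ stored for that outcome.

To find the wrong signs in $\omega$, define polynomials $u_i$ as follows:

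- if $\omega$ predicts $f_i=0$, put $u_i=3f_i$;
- if $\omega$ predicts $2^a\le\sigma f_i<2^{a+1}$, with $\sigma=\pm1$, put $u_i=2^{1-a}\sigma f_i-3$.

Then $|u_i(X)|\le1$ when the predicted class is correct, and $|u_i(X)|\ge3$ when the predicted sign is wrong.

Let $b=\lceil\log\nu\rceil$. For each interval $J$ in a fixed recursive bisection of $\{1,\dots,\nu\}$, put

$$G_J=\sum_{i\in J}u_i^{2b}.$$

If $J$ contains a wrong sign, then $G_J(X)>\nu$. If $G_J(X)>\nu$, then $J$ contains a wrong class.

Starting from the whole interval, bisect whenever $G_J(X)>\nu$, and list the singletons with this property. The list contains every wrong sign. Under (13), only $O(\sqrt\nu\log\nu)$ intervals are examined. In any case at most $2\nu$ are examined, so the expected number is $O(\sqrt\nu\log\nu)$.

It remains to evaluate $G_J(X)$. The polynomial $2^{2bB'}G_J$ has integer coefficients, and its value is a nonnegative integer of $O(bB')$ bits. By the Chinese remainder theorem, this value can be recovered from its residues modulo the first $O(bB')$ primes. Each of these primes $\ell$ is at most $2^{O(k)}$.

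A residue depends only on the tuple $(\omega,J,\ell,X\bmod\ell)$, and there are $2^{O(Dk)}$ such tuples. Compute the residue directly when its tuple first occurs, and store it. These computations take time $2^{O(Dk)}$ in total. Apart from them, one evaluation takes time $(DBk)^{O(1)}$. $\square$

Consider now queries with $r$ inequalities, given by linear functions $a_1,\dots,a_r$, and let $a_0(x)=x_0$. Shorter queries are padded with $0\ge0$. Scale these functions and the free constraints by positive numbers so that their coefficients are integers.

Let $f_{s,i}$ be the determinant whose rows are the $k$ free constraints selected by $s$, followed by $a_i$. The candidate $b_s$ exists exactly when $f_{s,0}\ne0$, and then $a_i(b_s)=f_{s,i}/f_{s,0}$. So Theorem 3 can be used with

$$\nu=(r+1)2^k,\qquad D=(k+1)(2k+r).\tag{14}$$

With each stored sign vector we keep the query value that it determines. For a new input, we correct this value by re-examining the words $s$ that occur in the returned list. Thus $Q$ queries are answered exactly within the bound (12).

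## 5 Solution of the GLCP

We can now prove the main result.

**Theorem 4** *There are an absolute constant $c>0$ and a randomized algorithm with the following property. Given a rational GLCP of length $L$ with $n\ge2$ and $l\le h$, where $h$ is defined by (3), the algorithm finds a solution or reports that none exists. Its answer is always correct, and its expected time is $2^{\,n-ch}\mathrm{poly}(L)$.*

**Proof:** If $h\le\log L$, or if $n$ is below a fixed constant, total enumeration meets the bound. So assume that $n$ is large and $h>\log L$. In particular, $m\le n^2$.

Let $\mathcal F$ be the polyhedron (1). If the GLCP is solvable, it has a solution $x^*$ that is a vertex of $\mathcal F$. Call the pair $i$ *degenerate* if $z_i=w_i=0$ at $x^*$. We run three searches, one for each of the following cases.

**i) The functions $z_i,w_i$ that vanish at $x^*$ have rank at most $n-h$.**

Process the pairs in order, maintaining an affine subspace, initially the whole space. Skip a pair if one of its functions vanishes identically on the subspace. Otherwise branch on the two equations and discard empty subspaces. Allow at most $n-h$ branchings on a path. When all pairs have been processed, test by linear programming whether the subspace meets $\mathcal F$.

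Every branching lowers the dimension by one. Hence a path that follows $x^*$ is completed. The time is $2^{n-h}\mathrm{poly}(L)$.

**ii) There are at least $4h$ degenerate pairs.**

Let $h'$ be a power of two with $h/2<h'\le h$. Take a standard pairwise independent family of $O(n^2)$ maps from $\{1,\dots,n\}$ to $\{1,\dots,h'\}$. Each map divides the pairs into $h'$ blocks.

By Chebyshev's inequality, a given block contains no degenerate pair with probability at most $1/4$. So for some map at most $h'/4$ blocks contain none.

Regard patterns as binary words. The bit of a degenerate pair may be changed without losing $x^*$. Hence, for that map, $x^*$ has a pattern with at most $h'/4$ blocks of odd sum.

For each map with $b\ge3h'/4$ nonempty blocks, test all patterns with at most $b/3$ odd blocks. These include the pattern just described. By Hoeffding's inequality there are at most $2^ne^{-b/18}$ of them for each map. The time is $2^{n-\Omega(h)}\mathrm{poly}(L)$.

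**iii) Neither of the previous cases holds.**

We first reduce the problem to regular systems. Deleting the fewer than $8h$ functions of the degenerate pairs leaves rank greater than $n-9h$. So there is a set $I$ of $d=n-9h$ nondegenerate pairs whose active functions are independent. They can be completed to a basis by a set $E$ of $9h+l\le10h$ further constraints that are active at $x^*$.

Enumerate $I$, $E$ and the pattern outside $I$. There are at most $n^{40h}$ choices. For each choice in which the equations of $E$ define a subspace of dimension $d$, form a system on that subspace. Its pairs are those of $I$. Its other constraints are the following, each relaxed by $\varepsilon$:

- all remaining inequalities of (1);
- the reverse of each inequality selected by the pattern outside $I$;
- a bound $2^{\mathrm{poly}(L)}$ on the sum of the coordinates, valid at all vertices of $\mathcal F$.

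Finally, add $\eta^j$ to the $j$-th constraint of the system, including those in the pairs. There are $K\le4n+m$ constraints, and they define a bounded set.

Choose first $\varepsilon$ and then $\eta<\varepsilon$ sufficiently small, both of length $\mathrm{poly}(L)$. Three properties follow.

- *The system is regular.* A dependence $(\lambda_j)$ among the gradients makes the corresponding combination of constraints equal to a constant plus $\sum_j\lambda_j\eta^j$. We may take the dependence to be minimal, hence of polynomial length. Then this number is nonzero, so these constraints have no common zero.
- *For the correct choice, the system has a solution.* Before $\eta$ is added, exactly $d$ independent constraints vanish at $x^*$, one from each pair. All others are at least $2^{-\mathrm{poly}(L)}$. They remain positive at the perturbed intersection point.
- *Every solution of the system gives a solution of the GLCP.* It satisfies the linear system of a full pattern to within $2\varepsilon$. An infeasible system has a Farkas certificate of polynomial length, so this pattern is feasible. One linear program then gives an exact solution.

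It remains to solve each regular system. For a large absolute constant $C$, put

$$t=41h\lceil\log n\rceil,\qquad k=Ct\lceil\log n\rceil .$$

The hypothesis of Theorem 1 holds, and $\Lambda=O\big(\frac{n+m}n\log^4n\big)$.

Choose the $k$ starred positions uniformly at random, and enumerate the $2^{d-k}$ restrictions having these stars. Compute $\Delta_\rho$ for each, and skip the empty faces. If $|\Delta_\rho|\ge\Lambda^t$, test all $2^k$ patterns of the face. By (9), the expected total time for these tests is $2^{d-t}\mathrm{poly}(L)$.

On every other face, count the solutions by Theorems 2 and 3. The first time a count is positive, enumerate that face and stop. The queries have $r=O(\Lambda t^2)$ inequalities. By (3) and (14),

$$Dk=O(k^2t^2\Lambda)=O\Big(h^4\,\frac{n+m}n\log^{10}n\Big)=O\Big(\frac n{\log^2n}\Big).$$

So the tables cost $2^{o(n)}$.

The coefficients of the queries have $K^{O(t)}\mathrm{poly}(L)$ bits, and the constants in this bound do not depend on $C$. Since $K\le n^3$ and $\log L<t$, a large $C$ ensures the size assumptions of Theorem 3. It also makes the remaining expected time per face at most

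$$2^{k/2}K^{O(t)}\mathrm{poly}(L)\le2^{3k/4}\mathrm{poly}(L)\le2^{k-t}\mathrm{poly}(L).$$

The expected time of the third search is therefore

$$n^{40h}\big(2^{d-t}+2^{o(n)}\big)\mathrm{poly}(L)\le2^{n-h}\mathrm{poly}(L).$$

Each search succeeds in its own case for every outcome of the random choices. If none finds a solution, the GLCP has none. $\square$

For $m\le n^{2-\gamma}$, with $0<\gamma\le1$ fixed, the saving is a factor $2^{\Omega(n^{\gamma/4}/\log^3n)}$.

## 6 Application to the LCP and to Quadratic Programming

Taking $l=m=0$ in Theorem 4 gives the following result.

**Corollary 1** *Every rational LCP of order $n$ can be solved, or shown to have no solution, in expected time*

$$2^{\,n-\Omega(n^{1/4}/\log^3n)}\,\mathrm{poly}(L).\tag{15}$$

Optimization over the solution set costs only a polynomial factor more.

**Corollary 2** *Under the hypotheses of Theorem 4, a rational linear function can be globally minimized over the solutions of the GLCP in expected time $2^{\,n-\Omega(h)}\mathrm{poly}(L)$. Infeasibility and unboundedness are detected within the same bound.*

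**Proof:** The proof of Theorem 4 is unaffected by one more inequality, which we use to bound the objective from above. The solution set is a union of faces of $\mathcal F$, and the objective values at the vertices have polynomial length. The problem is unbounded exactly when some solution lies below an a priori lower bound on these values.

Otherwise, $\mathrm{poly}(L)$ bisection steps give a solution whose distance in value from the optimum is less than the gap between any two distinct vertex values. Minimizing over the face of its pattern gives an optimal solution. $\square$

Consider next the quadratic program

$$\begin{array}{ll}\text{Minimize}&2c^Tx+x^THx\\ \text{subject to}&Ax\ge b,\quad x\ge0,\end{array}\tag{16}$$

with rational data and an arbitrary symmetric matrix $H$. Let $n$ be its total number of inequalities, including $x\ge0$.

**Corollary 3** *If (16) is feasible and bounded below, a global minimizer can be computed exactly in expected time (15).*

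**Proof:** The minimum is attained at a Karush-Kuhn-Tucker point. These points and their multipliers $u$ are the solutions of the LCP of order $n$ with

$$M=\begin{bmatrix}H&-A^T\\A&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\-b\end{bmatrix}.$$

As observed in [9], complementarity makes the objective equal to $c^Tx+b^Tu$ at these solutions. Now apply Corollary 2. $\square$

A simplex in $\mathbb R^n$ can be described in the form (16) by $n+2$ inequalities. Hence the copositivity of a rational matrix of order $n$ can also be decided in expected time (15).

## 7 Application to P and Row Sufficient Matrices

The merit function theorem of [7] requires $M$ to be row sufficient. This means that $x_i(M^Tx)_i\le0$ for all $i$ implies that all these products vanish. Every P-matrix, that is, every matrix with positive principal minors, has this property. The recursive P-matrix test of [23] uses $O(2^n)$ arithmetic operations. These recognition problems have no side constraints, so Theorem 3 alone gives a larger saving.

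**Theorem 5** *Whether a rational matrix of order $n$ is a P-matrix, and whether it is row sufficient, can be decided without error in expected time $2^{\,n-\Omega(n^{1/3})}\mathrm{poly}(L)$.*

**Proof:** Take $k=\lfloor c_0n^{1/3}\rfloor$ for a small constant $c_0$. We use Theorem 3 with $D=O(k^2)$, so the tables cost at most $2^{n/2}$. We may assume that its inputs have at most $2^k$ bits. Otherwise $2^k\le\mathrm{poly}(L)$, and direct evaluation of the determinants meets the bound.

For the first property, fix a set $J$ of $k$ indices and enumerate the subsets $I$ of its complement. Reject if $\det M_{II}\le0$. Otherwise the minors on the sets $I\cup J'$, $J'\subseteq J$, have the signs of the principal minors of a Schur complement of order $k$. Apply Theorem 3 to these $2^k$ minors. Keep the number of nonpositive entries of each stored vector, and correct it from the returned list.

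For the second property we use a theorem of Cottle and Guu [5]: a matrix is row sufficient exactly when every principal submatrix of order two of every principal pivot transform is row sufficient. A matrix of order two is row sufficient exactly when its principal minors are nonnegative and there are no $i\ne j$ with $m_{ii}=m_{ji}=0\ne m_{ij}$. This condition depends only on signs.

Put $w=Mz$. For each two indices $i,j$, fix a set $J$ of $k$ other indices. Enumerate the patterns on the remaining $n-k-2$ pairs, skipping those with dependent equations. On the resulting subspace of dimension $k+2$, form the $6\cdot2^k$ determinants whose rows are one function from each pair of $J$ and two of $z_i,w_i,z_j,w_j$.

These determinants show which principal pivot transforms exist. By Cramer's rule, their signs also give the signs of the entries and of the determinant of each block on $\{i,j\}$. As before, keep and correct the number of patterns of $J$ that fail the test.

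In both cases the expected time is $2^{n-k/2}\mathrm{poly}(L)$. $\square$

## 8 Conclusions

Total enumeration is not optimal for the LCP, even up to polynomial factors. The proof rests on a property of all regular complementarity systems: on an average complementary face of small dimension, few sets of inherited constraints are active together.

The result has several limits. It is asymptotic, its constants are large, and no computational experience is reported. It does not give a bound $(2-\varepsilon)^n$, and we have not derandomized the algorithm.

The condition $l\le h$ also excludes the general bilinear programming reformulation of [7], and removing it should be difficult. With $w_i=1-z_i$ and one variable $y_j$ for each gate, a GLCP with $n$ pairs expresses the satisfiability of any Boolean circuit with $n$ inputs. A deterministic superpolynomial saving for all circuits of polynomial size would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [25].
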